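# Beyond Mixtures: Instance-Optimal Sampling of Multimodal Distributions using Simulated Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sampling multimodal distributions in high dimension usually assume a hidden structure, such as a mixture of a few components with a common shape. We replace this assumption by a pointwise inequality.

Let $p\propto e^{-f}$ be a density on $\mathbb R^d$ with Gaussian tails, scaled so that $\Delta f\le d$. Let $\gamma$ be the standard Gaussian density and put $K=\sup_{0<\beta\le1}\int p^\beta/\int\gamma^\beta$. We prove that simulated tempering samples $p$ in time $K\cdot\mathrm{poly}(d)$, up to logarithmic factors. The algorithm is not told $K$. It computes its own run length, and it is correct on the whole class. A mixture of $n$ unit-variance Gaussians has $K\le n$.

We also show that $K$ is the right measure of difficulty, instance by instance. For **every** such $f$ with $\nabla^2f\preceq I$, every sampler with the same correctness guarantee makes $K^{\Omega(1)}$ queries on $f$, up to a logarithmic factor. So simulated tempering is within a polynomial of the best algorithm for each of these targets. Those that can be sampled with polynomially many queries are necessarily close to mixtures of polynomially many unit-variance Gaussians.

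## 1 Introduction

Many inference problems end with the task of sampling a density $p\propto e^{-f}$, given the ability to evaluate $f$. For convex $f$ this takes polynomial time. For smooth $f$ it takes exponential time in the worst case [HZ25].

Ge, Lee and Risteski [GLR17] found a tractable multimodal case between these extremes. They proved that simulated tempering samples mixtures of Gaussians of equal variance, and bounded perturbations of them, in polynomial time.

Their hypothesis concerns a representation of $p$ that the user does not see. Log-concavity can be verified by differentiating the formula for $f$, but there is no similar test for being close to a small mixture. If the hypothesis fails, the sampler may miss a mode without any sign of trouble.

We therefore ask two questions. Is there a local condition under which tempering can be trusted? If that condition is all we know, can any other algorithm do much better?

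### 1.1 Our results

For $0<\alpha\le1$ and $D\ge1$, let $\mathcal F(\alpha,D)$ be the set of continuous $f:\mathbb R^d\to\mathbb R$ such that

$$f-\tfrac12|x|^2\ \text{ is superharmonic},\tag{A1}$$

$$\big|f(x)-f(0)-\tfrac\alpha2|x|^2\big|\le D(1+|x|)\quad\text{for all }x.\tag{A2}$$

For $f\in C^2$, (A1) says $\Delta f\le d$. Any upper bound on the Laplacian takes this form after rescaling $x$. Condition (A2) holds for a posterior with prior $N(0,I/\alpha)$ and a log-likelihood of at most linear growth.

Call $f$ *semiconcave* if $f-\frac12|x|^2$ is concave. This implies (A1), and it holds whenever $\nabla f$ is $1$-Lipschitz. Define

$$K(f)=\sup_{0<\beta\le1}\frac{\int p^\beta}{\int\gamma^\beta}.$$

This measures how much more room $p$ occupies than a single Gaussian when both are heated.

**Theorem 1.1 (main, informal).** *For every $f\in\mathcal F(\alpha,D)$, simulated tempering samples $p$ to total variation error $\varepsilon$ in expected time $K(f)\cdot\mathrm{poly}(d,\log\frac D\alpha,\log\frac1\varepsilon)$. It uses only values of $f$ and needs no bound on $K(f)$.*

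Nothing is assumed about the number or shape of the modes, or about mixing inside them. Appendix A gives examples, including continuous mixtures and wells of different shapes. The theorem tolerates bounded perturbations of $f$ (Appendix B). For semiconcave $f$, (A2) can be replaced by a bound on the second moment (Appendix C).

**Theorem 1.2 (instance optimality, informal).** *Let $f\in\mathcal F(\alpha,D)$ be semiconcave. Suppose a sampler is correct on $\mathcal F(\alpha,\mathrm{poly}(dD/\alpha))$ and makes $Q$ queries on $f$ in expectation. Then $K(f)\le\mathrm{poly}(Q)\log(16dD/\alpha)$.*

The competing sampler may be designed for this particular $f$, and may query derivatives. The two theorems determine the query complexity of each semiconcave instance up to a polynomial, with no loss exponential in $d$.

We also prove that the linear dependence on $K$ is optimal (Theorem 3.3), and a converse to the result of [GLR17]. If $Q$ is polynomial, then on most of its mass $p$ is within a polynomial factor of a mixture of polynomially many unit-variance Gaussians (Corollary 9.4).

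These results have three limits.

- $K$ is exponential for many densities. Theorem 1.2 shows that this cost is unavoidable without further knowledge, such as convexity.
- Theorem 1.2 concerns samplers that are correct under the Laplacian bound. Against samplers that are correct only for semiconcave potentials, we prove only Theorem 3.3.
- The degrees of our polynomials are large and have not been optimized.

### 1.2 Prior work

Simulated tempering is due to Marinari and Parisi [MP92]. Woodard, Schmidler and Huber [WSH09a, WSH09b] related its speed to the *persistence* of modes, meaning that they keep their weight when heated. Their upper bounds require a partition into rapidly mixing pieces. Such a partition is constructed for Gaussian mixtures in [GLR17].

Translates of a strongly log-concave density are treated in [GLR18] and by Zhou [Zho25]. Zhou's bounds are already polylogarithmic in $D$ and $1/\varepsilon$, and have a much smaller power of $d$ than ours. These analyses use the mixture representation, and they pay a power of the inverse of the smallest weight.

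Rudzis [Rud26] bounds the spectral gap of parallel tempering through the partition function. The degree of that bound grows with the mean energy, which is of order $d$ for ordinary tempering of a Gaussian well.

He and Zhang [HZ25] showed that $1$-smooth densities with second moment $M$ have worst-case query complexity $(M/d\varepsilon)^{\Theta(d)}$. Their lower bound, like the one in [GLR18], hides a mode inside a specially chosen density. We hide one inside an arbitrary semiconcave instance. Instance-wise bounds are known for certified Lipschitz optimization [BCG21, Zha26], with constants that depend on the dimension.

Comparing functions that satisfy (A1) with Gaussians is an established idea in analysis [GKL10, NT22]. In particular, Corollary 5.3 below is a known form of strong hypercontractivity. Our contribution is a version for every bottleneck of a Metropolis chain, and its use for mixing. The passage from sets to functions follows Maz'ya's capacity method [Maz11]. Bounding a Gaussian integral by covering numbers and local widths, as in Section 9, appears in Mourtada's work [Mou23].

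## 2 Preliminaries

Throughout, $C$ and $c$ are positive absolute constants and $\xi\sim N(0,I)$. We write $\gamma_s$ for the density of $N(0,sI)$ and $B(x,r)$ for a closed ball. Densities are identified with their measures. Real arithmetic and random draws have unit cost.

### 2.1 Markov chains

A chain $P$ that is reversible for $\pi$ has Dirichlet form $\mathcal E(g)=\frac12\iint(g(u)-g(v))^2\pi(du)P(u,dv)$. If it holds with probability at least $\frac12$, then
$$\operatorname{Var}_\pi(Pg)\le\operatorname{Var}_\pi(g)-\mathcal E(g).\tag{1}$$
A Metropolis move with proposal $k$ has flow $\min\{\pi(u)k(u,v),\pi(v)k(v,u)\}$ from $u$ to $v\neq u$.

### 2.2 Gaussian inequalities

For a bounded nonempty $S\subset\mathbb R^d$, let $w(S)=\mathbb E\sup_{y\in S}\langle\xi,y\rangle$. We use three published results.

- **Hypercontractivity** [Nel73]. Let $(X,Y)$ be centered and jointly Gaussian, with $\operatorname{Cov}X=\operatorname{Cov}Y=vI$ and $\operatorname{Cov}(X,Y)=\varrho vI$, where $0<\varrho<1$. Then $\mathbb EF(X)F(Y)\le(\mathbb EF(X)^{1+\varrho})^{2/(1+\varrho)}$ for all $F\ge0$.
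- **Sudakov's inequality** [LT91]. An $r$-separated subset of $S$ has at most $\exp(Cw(S)^2/r^2)$ points.
- **The Wills functional bound** [Vit96]. We have $\int\sup_{y\in S}\gamma(x-y)\,dx\le e^{w(S)}$.

### 2.3 Tempered densities

Set
$$\Lambda=\frac{16dD}\alpha,\qquad R_0=\frac{8D}\alpha,\qquad\beta_*=\frac\alpha{dD^2}.$$
For $f\in\mathcal F(\alpha,D)$ and $0<\beta\le1$, write
$$Z_\beta=\int e^{-\beta f},\qquad p_\beta=\frac{e^{-\beta f}}{Z_\beta},\qquad\rho_\beta=\Big(\frac\beta{2\pi}\Big)^{d/2}e^{-\beta f},\qquad K_\beta=\int\rho_\beta .$$
Call $f$ *normalized* if $K_1=1$. This can be arranged by adding a constant, and then $K(f)=\sup_\beta K_\beta$.

Averaging the mean value inequality for (A1) over radii gives
$$\mathbb Ef(x+\sqrt s\,\xi)\le f(x)+sd/2.\tag{2}$$

**Lemma 2.1.** *Let $f\in\mathcal F(\alpha,D)$. Then $K_1\ge e^{-f(z)}$ for every $z$. If $f$ is normalized, then:*

1. *$f\ge0$, and $f(x)\ge\alpha|x|^2/4$ for $|x|\ge R_0$;*
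2. *$f(0)\le3/\beta_*$;*
3. *$K(f)\le\Lambda^d$;*
4. *$\int e^{(\beta f-t)/2}\rho_\beta\le(2\Lambda)^de^{-t/2}$ for all $t$ and $0<\beta\le1$.*

*Proof.* By Jensen's inequality and (2), $K_1=\mathbb E\,e^{|\xi|^2/2-f(z+\xi)}\ge e^{-f(z)}$. So a normalized $f$ is nonnegative. The rest of item 1 follows from (A2) and $f(0)\ge0$.

For item 2, integrate the bound $f(x)\ge f(0)+\alpha|x|^2/4-D-D^2/\alpha$. This gives $f(0)\le D+D^2/\alpha+\frac d2\ln\frac2\alpha\le3/\beta_*$.

By item 1, $K_\beta\le(2\pi)^{-d/2}(2R_0)^d+(2/\alpha)^{d/2}\le\Lambda^d$. The integral in item 4 equals $2^{d/2}K_{\beta/2}e^{-t/2}$. ∎

## 3 Our Algorithm

As in [GLR17], we add one temperature at a time and estimate partition functions along the way. Our moves within a level are Metropolis moves. The new feature is that the estimates also decide how long the chain runs.

Fix $0<\varepsilon<1$ and a sufficiently large absolute constant $C_0$. Put
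$$H=C_0\Big(d\ln\Lambda+\ln\frac1\varepsilon\Big),\qquad\eta=H^{-2},\qquad\theta=\frac{4+\eta}{4+2\eta}.$$
Let $L$ be the least positive integer with $\theta^{L-1}\le\beta_*$, and let $\beta_i=\theta^{L-i}$ for $i\in[L]$. Since $\ln(1/\theta)\ge\eta/6$, we have $L\le H^3/d$. We abbreviate $p_{\beta_i}$ and $\rho_{\beta_i}$ to $p_i$ and $\rho_i$. Let $\nu_\pm$ be the centered Gaussian with inverse covariance $\alpha\beta_1(1\mp\frac1{2d})I$.

> **Algorithm 1: Tempering on the first $\ell$ levels**
>
> Input: estimates $\hat Z_i$ of $Z_{\beta_i}$ for $i\le\ell$.
>
> 1. Compute $\hat K_i=(\beta_i/2\pi)^{d/2}\hat Z_i$ and $\hat K=\min\{\Lambda^d,\ e^8\max_{i\le\ell}\hat K_i/\hat K_\ell^{\beta_i/\beta_\ell}\}$.
> 2. Start at $(1,x)$ with $x\sim\nu_-$. Run $\lceil\hat KH^{11}\rceil$ steps of the following Metropolis chain for $\pi(i,x)\propto e^{-\beta_if(x)}/\hat Z_i$ on $[\ell]\times\mathbb R^d$.
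>    - With probability $\frac12$, hold.
>    - With probability $\frac14$, propose $(i,y)$. Here $y\sim N(x,\frac\eta{\beta_i}I)$ if $i\ge2$, and $y\sim\nu_+$ if $i=1$.
>    - With probability $\frac18$ each, propose $(i-1,x)$ or $(i+1,x)$. Reject levels outside $[\ell]$.
> 3. If the final state is $(\ell,x)$, return $x$. Otherwise repeat step 2. After $\lceil H^5\rceil$ attempts, return $0$.

> **Algorithm 2: Main algorithm**
>
> 1. Set $\hat Z_1=e^{-\beta_1f(0)}\big(2\pi/(\alpha\beta_1)\big)^{d/2}$.
> 2. For $\ell=1,\dots,L-1$, draw $N=\lceil H^8\rceil$ independent samples $x_j$ from Algorithm 1, and set $\hat Z_{\ell+1}=\hat Z_\ell\cdot\frac1N\sum_je^{-(\beta_{\ell+1}-\beta_\ell)f(x_j)}$.
> 3. Return one sample from Algorithm 1 with $\ell=L$.

**Theorem 3.1 (Main theorem).** *For every $f\in\mathcal F(\alpha,D)$, the output of Algorithm 2 is within $\varepsilon$ of $p$ in total variation. Its expected running time and number of evaluations of $f$ are at most $K(f)H^C$.*

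For the lower bounds, a query at $x$ may reveal the germ of $f$ at $x$, and so all derivatives that exist there. A randomized adaptive sampler is *valid* on a class if its total variation error is at most $\frac14$ on every member.

**Theorem 3.2 (Instance optimality).** *Let $f\in\mathcal F(\alpha,D)$ be semiconcave. If a sampler is valid on $\mathcal F(\alpha,\Lambda^{11})$ and makes $Q$ queries on $f$ in expectation, then*
$$K(f)\le(Q+2)^C\ln\Lambda.$$

Algorithm 2, run with $\Lambda^{11}$ in place of $D$, is valid on the same class when $\varepsilon\le\frac14$. Its expected time on $f$ is therefore at most $(Q+2)^C\,\mathrm{poly}(d,\ln\Lambda,\ln\frac1\varepsilon)$.

**Theorem 3.3 (The exponent of $K$ is optimal).** *Let $f=\alpha|x|^2/2$ with $0<\alpha<1$, so that $K=K(f)=\alpha^{-d/2}$. Every sampler that is valid on the semiconcave members of $\mathcal F(\alpha,(d+1)(2+\ln K))$ makes at least $K/(4e)-1$ queries on $f$ in expectation.*

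## 4 Overview of proof

### 4.1 Bottlenecks persist under heating

We start with a heuristic. Suppose a region $A$ is sealed off at inverse temperature $\beta$, and let $q$ be $p_\beta$ conditioned on $A$. Integrating by parts, with no boundary term, shows that $q$ has Fisher information $\beta\,\mathbb E_q\Delta f\le\beta d$. By Stam's inequality [Sta59], its entropy is at least that of $N(0,I/\beta)$.

Entropy governs how fast a region gains weight when heated. So $A$ gains weight at least as fast as a Gaussian well. The whole space outgrows a Gaussian well by a factor of at most $K$, and hence $A$ keeps a $1/K$ fraction of its probability.

Section 5 makes this rigorous for Metropolis moves, with no regularity of $f$ or $A$. Hypercontractivity takes the place of Stam's inequality. Its sharp constant is essential, since a constant-factor loss in the Fisher information would cost $e^{\Omega(d)}$.

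### 4.2 From persistence to mixing

A bottleneck of the tempering chain would thus survive to the highest temperature, where the chain has none (Section 6). Section 7 turns this into a weak Poincaré inequality with constant linear in $K$.

The constant for the first $\ell$ levels involves only their own partition functions. These are estimated before that chain is run, which is why the algorithm can choose its own run length (Section 8).

### 4.3 Hiding a mode

Solving $\Delta U=d$ in a domain, with boundary values $f$, deepens the potential there and preserves (A1). If the new well is deep enough, a valid sampler must inspect the domain. Section 9 shows that when few disjoint domains have this property, the low wells of $f$ form few clusters of small Gaussian width. This bounds $K(f)$.

## 5 Persistence of bottlenecks

### 5.1 One step of heating

In this subsection $0<\eta\le1/d$ is arbitrary, and $\theta=(4+\eta)/(4+2\eta)$.

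**Lemma 5.1.** *Every probability density $q$ satisfies*
$$\iint\sqrt{q(x)q(y)}\,\gamma_\eta(x-y)\,dx\,dy\le\Big(1+\frac\eta4\Big)^{-d/2}\Big(\frac{\int q^\theta}{\int\gamma^\theta}\Big)^{1/\theta}.$$

*Proof.* The function $\sqrt{\gamma(x)\gamma(y)}\,\gamma_\eta(x-y)$ has integral $\mathbb Ee^{-\eta|\xi|^2/8}=(1+\eta/4)^{-d/2}$. After normalization it is the density of a Gaussian pair with correlation $\varrho=2/(2+\eta)$ and marginals $\gamma^\theta/\int\gamma^\theta$. Since $1+\varrho=2\theta$, the claim is hypercontractivity applied to $F=\sqrt{q/\gamma}$. ∎

**Lemma 5.2.** *Let $f\in\mathcal F(\alpha,D)$, and let $A$ have positive measure. Draw $X$ from $p_\beta$ conditioned on $A$, and put*
$$Y=X+\sqrt{\eta/\beta}\,\xi,\qquad a=\beta\big(f(Y)-f(X)\big),\qquad\lambda=\mathbb E\big[\mathbf 1_{Y\notin A}(1-a/4)_+\big].$$
*Then $\rho_{\theta\beta}(A)\ge(1-\eta^2d^2-2\lambda)\,\rho_\beta(A)^\theta$.*

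*Proof.* Let $q$ be the density of $X$, and set
$$I=\mathbb E[\mathbf 1_{Y\in A}e^{-a/2}]=\iint\sqrt{q(x)q(y)}\,\gamma_{\eta/\beta}(x-y)\,dx\,dy.$$
Lemma 5.1, applied to the density of $\sqrt\beta X$, gives
$$\big(\rho_{\theta\beta}(A)/\rho_\beta(A)^\theta\big)^{1/\theta}\ge(1+\eta/4)^{d/2}I.\tag{3}$$

To bound $I$ from below, let $\psi(a)=e^{-a/2}-1+a/4$. On $A\times A$, exchanging $x$ and $y$ changes the sign of $a$ and multiplies the density of $(X,Y)$ by $e^{-a}$. Therefore
$$2\,\mathbb E[\mathbf 1_{Y\in A}\psi(a)]=\mathbb E\big[\mathbf 1_{Y\in A}\big(\psi(a)+e^{-a}\psi(-a)\big)\big]=\mathbb E\Big[\mathbf 1_{Y\in A}(1-e^{-a})\Big(\frac a4-\tanh\frac a4\Big)\Big]\ge0.$$
By (A2), $a$ is integrable, and by (2), $\mathbb Ea\le\eta d/2$. Hence
$$I\ge\mathbb E[\mathbf 1_{Y\in A}(1-a/4)]\ge1-\eta d/8-\lambda.$$

Finally, $1+\eta d/8-\eta^2d/64\le(1+\eta/4)^{d/2}\le2$. The first-order terms cancel, so the right side of (3) is at least $1-\eta^2d^2-2\lambda$. If this number is negative there is nothing to prove. Otherwise use $t^\theta\ge t$ on $[0,1]$. ∎

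**Corollary 5.3.** *If $0<\beta<\beta'\le1$ and $K_{\beta'}=1$, then $K_\beta\ge1$.*

*Proof.* Apply Lemma 5.2 $n$ times with $A=\mathbb R^d$ and $\theta=(\beta/\beta')^{1/n}$. Then $\lambda=0$ and $\eta=O(1/n)$, so $K_\beta\ge(1-\eta^2d^2)^n\to1$. ∎

### 5.2 Following a set to the highest temperature

We return to the parameters of Section 3. Fix $\ell\le L$ and put
$$K^{(\ell)}=\max_{i\le\ell}K_{\beta_i}/K_{\beta_\ell}^{\beta_i/\beta_\ell}.$$
This quantity does not change when a constant is added to $f$.

Here and in Section 7, we shift $f$ so that $K_{\beta_\ell}=1$. By Corollary 5.3, this adds a nonnegative constant to the normalized potential. With $\tau=e^{-H/3}$, Lemma 2.1 and Corollary 5.3 give, for $i\le\ell$,
$$f\ge0,\qquad1\le K_{\beta_i}\le K^{(\ell)}\le K(f)\le\Lambda^d,\qquad\int e^{(\beta_if-H)/2}\rho_i\le\tau.\tag{4}$$

For $2\le i\le\ell$, define a measure $J_i$ on ordered pairs of states, with two parts:

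- the pair $((i,x),(i,y))$ has density $\min\{\rho_i(x),\rho_i(y)\}\,\gamma_{\eta/\beta_i}(x-y)$;
- the pair $((i,x),(i-1,x))$ has density $\min\{\rho_i(x),\rho_{i-1}(x)\}$.

The first marginal of $J_i$ is at most $2\rho_i$. Put $s=e^{-H/4}$.

**Lemma 5.4 (Persistence).** *Let $A\subset[\ell]\times\mathbb R^d$ have slices $A_i$, and write $m_i=\rho_i(A_i)$ and $\Phi_i=J_i(A\times A^c)$. Suppose that $m\in[s,1]$, that $m_j\ge m$, and that*
$$\sum_{i=2}^j\frac{\Phi_i}{m+m_i}\le\frac1{12H}.$$
*Then $m_1\ge m/2$.*

*Proof.* Consider a level $i\ge2$ with $m_i\ge m/2$. Split $\Phi_i=\Phi'+\Phi''$ according to the two parts of $J_i$.

Apply Lemma 5.2 to $A_i$ at $\beta_i$. For every real $a$, with negative part $a_-$,
$$(1-a/4)_+\le(6+a_-/4)\min\{1,e^{-a}\}.$$
Since $f\ge0$, we have $a_-\le\beta_if(X)\le H+e^{(\beta_if(X)-H)/2}$. Thus (4) gives $2\lambda\le(H\Phi'+\tau)/m_i$.

Where $\beta_{i-1}f\le H$, we have $\rho_i/\rho_{i-1}\ge e^{-\eta H/4}\ge\frac12$. The rest of the space has $\rho_{i-1}$-measure at most $\tau$. Hence $\rho_{i-1}(A_i\setminus A_{i-1})\le2\Phi''+\tau$.

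Also $m_i^{1-\theta}\le\Lambda^{d\eta}\le2$. Combining these bounds,
$$m_{i-1}\ge\rho_{i-1}(A_i)-2\Phi''-\tau\ge\Big(1-\eta^2d^2-\frac{H\Phi_i+3\tau}{m_i}\Big)m_i^\theta\ge(1-\epsilon_i)\,m_i^\theta,$$
where
$$\epsilon_i=\eta^2d^2+\frac{6\tau}s+\frac{3H\Phi_i}{m+m_i}.$$
Since $L\le H^3/d$, we have $\sum_{i=2}^j\epsilon_i\le d/H+6H^3e^{-H/12}+\frac14\le\frac12$.

We have shown that $\min\{1,m_{i-1}\}\ge(1-\epsilon_i)\min\{1,m_i\}$ whenever $m_i\ge m/2$. Downward induction from $j$ gives $\min\{1,m_i\}\ge(1-\sum_{k=i+1}^j\epsilon_k)\,m\ge m/2$ for all $i\le j$. ∎

## 6 Mixing at the highest temperature

**Lemma 6.1.** *For $\beta\le\beta_*$, the number $Z_\beta$ is within a factor $e^3$ of $e^{-\beta f(0)}(2\pi/(\alpha\beta))^{d/2}$. Moreover, $e^{-5}\nu_-\le p_{\beta_1}\le e^5\nu_+$.*

*Proof.* For such $\beta$ we have $\beta D(1+|x|)\le2+\frac1{2d}\cdot\frac{\alpha\beta}2|x|^2$. By (A2),
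$$e^{-2}e^{-(1+\frac1{2d})\alpha\beta|x|^2/2}\le e^{-\beta(f(x)-f(0))}\le e^2e^{-(1-\frac1{2d})\alpha\beta|x|^2/2}.$$
Integrate, and use $(1\pm\frac1{2d})^{d/2}\in[e^{-1/2},e^{1/2}]$. ∎

In particular, the move within level $1$ has flow
$$\min\{p_1(x)\nu_+(y),\,p_1(y)\nu_+(x)\}\ge e^{-5}p_1(x)p_1(y).\tag{5}$$

## 7 A Poincaré inequality for simulated tempering

For a function $g$ on $[\ell]\times\mathbb R^d$, write $g_i=g(i,\cdot)$ and
$$\mathcal D(g)=\sum_{i=2}^\ell\int(g(u)-g(v))^2\,J_i(du,dv).$$

**Lemma 7.1.** *Let $0\le G\le1$ and $G_1=0$. If $m\in[s,1]$ and $\rho_j(G_j=1)\ge m$ for some $j$, then $m\le288H^2L\,\mathcal D(G)$.*

*Proof.* For $0<t\le1$, let $m_i(t)$ and $\Phi_i(t)$ be the quantities of Lemma 5.4 for the set $\{G\ge t\}$. Since $m_1(t)=0$, that lemma gives
$$\sum_i\frac{\Phi_i(t)}{m+m_i(t)}>\frac1{12H}.$$

A pair $(u,v)$ contributes to $\Phi_i(t)$ when $G(v)<t\le G(u)$, and then $m_i(t)\ge m_i(G(u))$. So
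$$\int_0^1\frac{\Phi_i(t)}{m+m_i(t)}\,dt\le\int\frac{|G(u)-G(v)|}{m+m_i(G(u))}\,dJ_i.$$
For every $b\ge0$ we have $\rho_i\{x:m_i(G_i(x))\le b\}\le b$. It follows that
$$\int\frac{dJ_i}{(m+m_i(G(u)))^2}\le2\int_0^\infty\frac{db}{(m+b)^2}=\frac2m.$$
Summing over $i$ and applying Cauchy–Schwarz gives $\frac1{12H}\le\sqrt{2L\,\mathcal D(G)/m}$. ∎

The next result is a weak Poincaré inequality in the sense of [RW01].

**Theorem 7.2.** *Suppose that $e^{-4}\le\hat Z_i/Z_{\beta_i}\le e^4$ for all $i\le\ell$. For every $g$ with values in $[0,1]$, the chain of Algorithm 1 satisfies*
$$\operatorname{Var}_\pi(g)\le CK^{(\ell)}H^9\,\mathcal E(g)+2s.$$

*Proof.* We have $\pi(i,x)=r_ip_i(x)$ with $r_i\ge e^{-8}/L$. By (4), $\rho_i\le K^{(\ell)}p_i$. Together with (5), this gives
$$\mathcal E(g)\ge\frac cL\Big(\operatorname{Var}_{p_1}(g_1)+\frac{\mathcal D(g)}{K^{(\ell)}}\Big).\tag{6}$$

Define $\tilde g_1=0$ and $\tilde g_i=g_i-\mathbb E_{p_1}g_1$ for $i\ge2$. Only the term joining levels $1$ and $2$ changes, so
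$$\mathcal D(\tilde g)\le2\mathcal D(g)+2K^{(\ell)}\operatorname{Var}_{p_1}(g_1)\le CLK^{(\ell)}\mathcal E(g).$$

Apply Lemma 7.1 to $G=\min\{1,|\tilde g|/t\}$. Since $p_j\le\rho_j$, we obtain
$$p_j(|\tilde g_j|\ge t)\le s+288H^2L\,\mathcal D(\tilde g)/t^2.$$
Integrate this against $2t\,dt$ over $[\sqrt s,1]$. The range $t<\sqrt s$ contributes at most $s$ to the second moment, so
$$\mathbb E_{p_j}\tilde g_j^2\le2s+72H^3L\,\mathcal D(\tilde g).$$
Finally, $\operatorname{Var}_\pi(g)\le\operatorname{Var}_{p_1}(g_1)+\max_j\mathbb E_{p_j}\tilde g_j^2$. The theorem follows from (6) and $L\le H^3$. ∎

## 8 Proof of main theorem

Call the estimates *good* if they satisfy the hypothesis of Theorem 7.2.

**Lemma 8.1.** *With good estimates, $\hat K\le e^{16}K(f)$, and the output of Algorithm 1 is within $e^{-H/10}$ of $p_\ell$ in total variation.*

*Proof.* Good estimates and (4) give $K^{(\ell)}\le\hat K\le e^{16}K^{(\ell)}\le e^{16}K(f)$.

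By Lemma 6.1, the initial law has density at most $e^{13}L$ with respect to $\pi$. Let $g^t$ be the density at time $t$ divided by $e^{13}L$. Then $0\le g^t\le1$ and $g^{t+1}=Pg^t$. By (1) and Theorem 7.2,
$$\operatorname{Var}_\pi(g^t)\le2s+\exp\big(-t/(CK^{(\ell)}H^9)\big).$$
At the end of an attempt this is at most $3s$. So the final state is within $e^{13}Le^{-H/8}$ of $\pi$.

Level $\ell$ has $\pi$-probability at least $e^{-8}/L$. Conditioning on it multiplies the error by at most $2e^8L$. All $\lceil H^5\rceil$ attempts fail with probability at most $e^{-H}$. For large $C_0$, these errors sum to at most $e^{-H/10}$. ∎

*Proof of Theorem 3.1.* Adding a constant to $f$ does not change the law of the run, so assume that $f$ is normalized. By Lemma 6.1, $\hat Z_1$ is correct within a factor $e^3$.

Suppose the first $\ell$ estimates are good. By Lemma 8.1, the $N$ samples at this stage can be coupled with exact samples from $p_\ell$, except with probability $Ne^{-H/10}$.

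For $X\sim p_\ell$, the variable $e^{-(\beta_{\ell+1}-\beta_\ell)f(X)}$ lies in $[0,1]$ and has mean $Z_{\beta_{\ell+1}}/Z_{\beta_\ell}$. It is at least $\frac12$ when $\beta_\ell f(X)\le H$. That event has probability at least $1-\tau$, by Lemma 2.1 and Corollary 5.3. So the mean is at least $\frac13$. By Hoeffding's inequality, the empirical mean has relative error at most $\frac1{2L}$, except with probability $e^{-H}$.

Over all stages, these relative errors accumulate to a factor of at most $e$, so the estimates stay good. The probability that any stage fails is at most $e^{-H/20}$. The output therefore has error at most $e^{-H/20}+e^{-H/10}\le\varepsilon$.

If no stage fails, the cost is at most $K(f)H^C$. It is always at most $\Lambda^dH^C$, and $\Lambda^de^{-H/20}\le1$. This proves the bound in expectation. ∎

## 9 Lower bounds

In Sections 9.1–9.3, $f\in\mathcal F(\alpha,D)$ is normalized and semiconcave.

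### 9.1 Hiding places

Let $\Omega$ be bounded, open and convex, and let $W$ be standard Brownian motion. For $x\in\Omega$, let $\zeta$ be the exit time of $x+W$ from $\Omega$, and put
$$U_\Omega(x)=\mathbb E\big[f(x+W_\zeta)-d\zeta/2\big].$$
Since $\mathbb E|W_\zeta|^2=d\,\mathbb E\zeta$, the function $U_\Omega-\frac12|x|^2$ is the harmonic extension of $f-\frac12|x|^2$ from $\partial\Omega$. It is continuous up to the boundary, because convex domains satisfy the exterior cone condition [MöP10, Chapter 3].

Call $\Omega$ a *hiding place* if $\Omega\subset B(0,\Lambda^5)$ and $U_\Omega(z)\le-3$ for some $z\in\Omega$.

**Lemma 9.1.** *In the setting of Theorem 3.2, there do not exist $n:=\lceil2Q+2\rceil$ pairwise disjoint hiding places.*

*Proof.* For a hiding place $\Omega$, define $f_\Omega=\min\{f,U_\Omega+1\}$ in $\Omega$, and $f_\Omega=f$ elsewhere. The two functions differ only within a compact subset of $\Omega$. Superharmonicity is local and is preserved by minima, so $f_\Omega$ satisfies (A1).

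On $\Omega$ we have $U_\Omega\ge-\Lambda^{10}/2$, since $f\ge0$. We also have $f\le\Lambda^{10}$ there, by (A2) and Lemma 2.1. Hence $f_\Omega\in\mathcal F(\alpha,\Lambda^{11})$.

Since $f_\Omega(z)\le-2$, Lemma 2.1 gives $\int e^{-f_\Omega}\ge e^2\int e^{-f}$. So the target for $f_\Omega$ gives $\Omega$ mass at least $1-e^{-2}$. On input $f_\Omega$, a valid sampler outputs a point of $\Omega$ with probability greater than $\frac12$.

The runs on $f$ and $f_\Omega$ agree until the first query in $\Omega$. Therefore the run on $f$ queries or outputs a point of $\Omega$ with probability greater than $\frac12$. Summing over $n$ disjoint hiding places would give $Q+1>n/2$, which is false. ∎

Fix this $n$, and put $\kappa=\sqrt{\ln(4n)}$.

Define the *height* $b(y)=\sup_x\{f(x)-\frac12|x-y|^2\}$. Then $b(y)\ge f(y)\ge0$, and semiconcavity gives
$$f(x)=\min_y\big\{\tfrac12|x-y|^2+b(y)\big\}.\tag{7}$$
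The minimum is attained at any subgradient $y$ of $\frac12|\cdot|^2-f$ at $x$. Let $T_h=\{y:b(y)\le h\}$. For $h\ge1$, Lemma 2.1 gives $T_h\subset B(0,R_0\sqrt h)$.

Call a point $z$ *$\sigma$-vulnerable* if there are $h,r$ and a nonempty $S\subset T_h\cap B(z,r)$ such that
$$\sigma\,w(S)\ge2h+r^2+6.$$

**Lemma 9.2.** *There do not exist $\sigma$-vulnerable points $z_1,\dots,z_n$ with pairwise distances at least $4\sigma\kappa$ and with $|z_i|+2\sigma\sqrt d\le\Lambda^5$ for all $i$.*

*Proof.* Suppose they exist. Let $\Omega_i$ be the open Voronoi cell of $z_i$, intersected with the open ball of radius $2\sigma\sqrt d$ about $z_i$. These sets are disjoint. We show that each is a hiding place, contradicting Lemma 9.1.

Start Brownian motion at $z=z_i$. By Doob's inequality, it leaves the ball by time $\sigma^2$ with probability at most $\frac14$. It reaches any given bisector by that time with probability at most $e^{-2\kappa^2}\le\frac1{4n}$. So $\Pr(\zeta<\sigma^2)\le\frac12$.

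Take $h,r,S$ as in the definition, and let $\psi(v)=\sup_{y\in S}\langle v,y-z\rangle$. By (7),
$$f(z+v)\le h+\tfrac12r^2+\tfrac12|v|^2-\psi(v).$$
Hence $U_{\Omega_i}(z)\le h+\frac12r^2-\mathbb E\psi(W_\zeta)$.

The function $\psi$ is subadditive and convex. By the strong Markov property, and then optional stopping,
$$\sigma w(S)=\mathbb E\psi(W_{\sigma^2})\le\mathbb E\psi(W_{\zeta\wedge\sigma^2})+\Pr(\zeta<\sigma^2)\,\sigma w(S)\le\mathbb E\psi(W_\zeta)+\tfrac12\sigma w(S).$$
Thus $U_{\Omega_i}(z)\le h+\frac12r^2-\frac12\sigma w(S)\le-3$. ∎

### 9.2 Covering the low wells

**Lemma 9.3.** *Let $1\le h\le\Lambda^4$. Then $T_h$ is covered by at most $n^C\ln\Lambda$ sets $S=T_h\cap B(y,\sqrt h)$ with $y\in T_h$. Every such set has $w(S)\le96\kappa\sqrt h$.*

*Proof.* Write $T=T_h$, $r_0=\sqrt h$ and $w(y,r)=w(T\cap B(y,r))$. Always $w(y,r)\le r\sqrt d$.

Below, Lemma 9.2 is applied to points of norm at most $2R_0r_0$, with parameter at most $108R_0r_0$. Since $R_0\sqrt d\le\Lambda/2$ and $r_0\le\Lambda^2$, its condition involving $\Lambda^5$ holds.

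*Widths.* Suppose $w(y,r_0)>96\kappa r_0$ for some $y\in T$. Then $d>96^2\kappa^2$, so $2^d\ge n$. Every $z\in B(y,r_0)$ is $\sigma$-vulnerable for $\sigma=r_0/(8\kappa)$: take $S=T\cap B(y,r_0)$ and $r=2r_0$. By a volume comparison, $B(y,r_0)$ contains $2^d$ points at pairwise distance at least $r_0/2=4\sigma\kappa$. This contradicts Lemma 9.2.

*Covering.* We may assume that no single ball $B(y,r_0)$ with $y\in T$ contains $T$. For $y\in T$, define
$$\sigma(y)=\inf_{r\ge r_0}\frac{r^2}{w(y,r)}.$$
Each $y\in T$ has another point of $T$ at some distance $r\in(r_0,2R_0r_0]$, and then $w(y,r)\ge r/\sqrt{2\pi}$. So $r_0/\sqrt d\le\sigma(y)\le6R_0r_0$. Split $T$ into $O(\ln\Lambda)$ classes $T^\sigma=\{y:\sigma\le\sigma(y)<2\sigma\}$.

Each $y\in T^\sigma$ has a radius $r\ge r_0$ with $18\sigma\,w(y,r)>9r^2\ge2h+r^2+6$. So it is $18\sigma$-vulnerable. By Lemma 9.2, fewer than $n$ balls of radius $r_1=72\sigma\kappa$, centered in $T^\sigma$, cover $T^\sigma$.

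On the other hand, $w(y,r)\le r^2/\sigma$ for all $y\in T^\sigma$ and $r\ge r_0$. By Sudakov's inequality, $T^\sigma\cap B(y,r)$ is covered by $\exp(Cr^2/\sigma^2)$ balls of radius $r/2$ centered in $T^\sigma$. Halve the radius repeatedly, starting from $r_1$, until it is at most $r_0$. The number of balls grows by a factor of at most
$$\exp\Big(C\sum_{k\ge0}4^{-k}r_1^2/\sigma^2\Big)=n^{O(1)}.$$
Summing over the classes proves the lemma. ∎

### 9.3 Putting things together

*Proof of Theorem 3.2.* For $\beta\le\beta_*$, Lemma 6.1 and the bound $0\le f(0)\le3/\beta_*$ give $K_\beta\le e^9K_{\beta_*}$. So it suffices to bound $K_\beta$ for $\beta\in[\beta_*,1]$.

By Lemma 2.1, the set $\{\beta f>\Lambda^2\}$ has $\rho_\beta$-measure at most $e^{-\Lambda^2/4}$. For any other $x$, a minimizer $y$ in (7) satisfies $k-1\le\beta b(y)\le k$ for some integer $1\le k\le\lceil\Lambda^2\rceil$. Since $1\le k/\beta\le\Lambda^4$, Lemma 9.3 provides a cover $\mathcal S_k$ of $T_{k/\beta}$. For these $x$,
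$$\rho_\beta(x)\le\sum_ke^{1-k}\sum_{S\in\mathcal S_k}\ \sup_{y\in S}\gamma_{1/\beta}(x-y).\tag{8}$$

By the Wills functional bound, each supremum has integral at most
$$e^{\sqrt\beta\,w(S)}\le e^{96\kappa\sqrt k}\le e^{k/2}n^C.$$
So the $k$th term of (8) has integral at most $e^{-k/2}n^C\ln\Lambda$. Summing over $k$ and using $2\le n\le(Q+2)^2$ proves the theorem. ∎

**Corollary 9.4 (Gaussian mixtures are forced).** *In the setting of Theorem 3.2, let $e^{-d}\le\varepsilon<1$ and $M=((Q+2)\ln\Lambda/\varepsilon)^C$, with $C$ sufficiently large. There is a mixture $q$ of at most $M$ Gaussians with identity covariance such that $1/M\le p/q\le M$ outside a set of $p$-measure $\varepsilon$.*

*Proof.* Put $V=(Q+2)\ln\Lambda/\varepsilon$, and take $\beta=1$ in the previous proof. Discard the set $\{f>\Lambda^2\}$ and the points whose index $k$ exceeds $C\ln V$. This removes mass at most $\varepsilon/2$. Call the remaining set $E$.

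At most $V^{O(1)}$ sets $S$ remain in (8). Let $q$ be the uniform mixture of the densities $\gamma(\cdot-y_S)$, where $y_S$ is the center of $S$. For each $x\in E$, some $S$ satisfies
$$p(x)\le\gamma(x-y_S)\,e^{\psi_S(x-y_S)},\qquad\text{where }\ \psi_S(v)=\sup_{y\in S}\langle v,y-y_S\rangle.$$
For $S\in\mathcal S_k$, the function $\psi_S$ is $\sqrt k$-Lipschitz. Gaussian concentration gives $\mathbb Ee^{2\psi_S(\xi)}\le e^{2w(S)+2k}\le V^{O(1)}$. Hence $\int_Ep^2/q\le V^{O(1)}$.

By Markov's inequality, $E\cap\{p>Mq\}$ has $p$-measure at most $\varepsilon/4$. The set $\{q>Mp\}$ has $p$-measure at most $1/M\le\varepsilon/4$. ∎

### 9.4 The linear lower bound

*Proof of Theorem 3.3.* We hide a narrow Gaussian inside a wide one, as in [GLR18]. Let $a=2+\ln K$, and define
$$f_z=\min\{f,\ \tfrac12|x-z|^2-a\},\qquad E_z=\{x:\tfrac12|x-z|^2-a\le f(x)\}.$$
Then $f_z$ is semiconcave and equals $f$ outside the closed set $E_z$. Also $\int e^{-f_z}\ge e^2\int e^{-f}$, so its target gives $E_z$ mass at least $1-e^{-2}$.

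Let $z\sim N(0,vI)$ with $v=a(1/\alpha-1)$. For every fixed $x$,
$$\Pr(x\in E_z)\le\mathbb E\exp\Big(1+\frac{\alpha|x|^2-|x-z|^2}{2a}\Big)=e\,\alpha^{d/2}=\frac eK.$$
Condition on $|z|^2\le2dv$, an event of probability at least $\frac12$. Then $0\le f-f_z\le(d+1)a$, so $f_z$ lies in the stated class.

As in Lemma 9.1, the run on $f$ must query or output a point of each such $E_z$ with probability greater than $\frac12$. Averaging over $z$ gives $(Q+1)\cdot2e/K\ge\frac12$, where $Q$ is the expected number of queries. ∎

## A Examples

**Gaussian convolutions.** Let $p=\mu*\gamma$, where $\mu$ is supported on $S_1\cup\dots\cup S_n\subset B(0,D)$. Then $\frac12|x|^2-f$ is convex and $D$-Lipschitz, so $f\in\mathcal F(1,D)$. Since $p(x)\le\max_j\sup_{y\in S_j}\gamma(x-y)$, the Wills functional bound gives
$$K(f)\le\sum_je^{w(S_j)}.$$
When each $S_j$ is a point, this is the class of [GLR17], and $K\le n$ for all weights.

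**Wells of different shapes.** Let $p$ be a mixture of $n$ densities $q_i\propto e^{-|x|^2/2-G_i}$. Suppose each $G_i$ is convex, $C^2$ and $D$-Lipschitz, with $\Delta G_i\le k$. Then $\Delta f\le d+k$, and $f-\frac12|x|^2$ is $D$-Lipschitz.

By [Caf00], each $q_i$ is the image of $\gamma$ under a $1$-Lipschitz map, so $\int q_i^\beta\le\int\gamma^\beta$. Also $p^\beta\le\sum_iq_i^\beta$. After dilating space by $\sqrt{1+k/d}$, the potential lies in $\mathcal F(\frac d{d+k},D)$ and has $K\le ne^{k/2}$. The sampler is thus polynomial for $k=O(\log d)$, even if the wells are curved in unrelated directions.

**Gaussians with different variances.** Let $p=\sum_iw_iN(\mu_i,\sigma_i^2I)$, with $|\mu_i|\le R$, $\sigma_i\ge1$ and $\sigma=\max_i\sigma_i$. Then $f$ is semiconcave. It satisfies (A2) with $\alpha=\sigma^{-2}$ and $D=1+R+R^2+d\ln\sigma+\ln(1/\min_iw_i)$. Subadditivity of $t\mapsto t^\beta$ gives $K\le n\sigma^d$.

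The potentials $f_z$ of Section 9.4 are within $\ln2$ of two-component mixtures of this kind. So the factor $\sigma^d$ is necessary for samplers that tolerate perturbations of that size.

## B Perturbation tolerance

**Theorem B.1.** *Let $f\in\mathcal F(\alpha,D)$, and let $\tilde f$ be measurable with $|\tilde f-f|\le\delta$, where $\delta$ is known. Given values of $\tilde f$, one can sample the density proportional to $e^{-\tilde f}$ with error $\varepsilon$ in expected time $e^{C\delta}K(f)\,\mathrm{poly}(d,\ln\Lambda,\ln\frac1\varepsilon)$.*

*Proof.* Run Algorithm 2 on $\tilde f$, with $H$ increased by $C_0\delta$ and the run lengths multiplied by $e^{C\delta}$. Call the estimates good if they are within a factor $e^{4+2\delta}$ of the partition functions of $\tilde f$.

With good estimates, the stationary density and all Metropolis flows are within a factor $e^{O(1+\delta)}$ of those of the chain for $f$ with exact partition functions. So Theorem 7.2 holds with both terms multiplied by $e^{O(1+\delta)}$. The initial density bound and $\hat K$ change by the same kind of factor. The longer runs and the larger $H$ absorb these factors, and the error bound of Lemma 8.1 is unchanged.

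Each term of the ratio estimator changes by a factor of at most $e^{\eta\delta}\le2$. The event $\beta_\ell f>H$ now has probability at most $e^{2\delta}\tau$. So the estimator is still bounded, with mean at least an absolute constant, and the induction of Section 8 applies. ∎

## C Removing the tail assumption

The next theorem covers the whole class studied in [HZ25].

**Theorem C.1.** *Let $f$ be differentiable and semiconcave, with $\mathbb E_p|X|^2\le M$ for a known $M\ge1$. Given values and gradients of $f$, one can sample $p$ with error $\varepsilon$ in expected time*
$$\min\Big\{K(f),\ \Big(e+\frac{24eM}{d\varepsilon}\Big)^{d/2}\Big\}\cdot\mathrm{poly}\Big(d,\ln\frac{2M}\varepsilon\Big).$$

*Proof.* Normalize $f$, and let $g=\frac12|x|^2-f$, a convex function. Integrating the tangent upper bound for $f$ at a point gives $f\ge\frac12|\nabla f|^2$. Since $\mathrm{KL}(p\|\gamma)\ge0$, we have $\mathbb E_pf\le M/2$. Hence $\mathbb E_p|\nabla g|^2\le4M$.

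Put $R=\sqrt{24M/\varepsilon}$, and define
$$g_R(x)=\inf_y\{g(y)+R|x-y|\},\qquad f_R=\tfrac12|x|^2-g_R.$$
The function $g_R$ is convex and $R$-Lipschitz, so $f_R\in\mathcal F(1,R)$. We have $f_R\ge f$, with equality where $|\nabla g|\le R$. That set has $p$-measure at least $1-\varepsilon/6$. So the two targets are within $\varepsilon/6$, and $K(f_R)\le2K(f)$.

By (7), the normalized version of $f_R$ is at least $\frac12(|x|-R)_+^2$. This is at least $\frac12(t|x|^2-d)$ for $t=d/(d+R^2)$. Therefore $K(f_R)\le(e/t)^{d/2}$, which is the second term in the minimum.

It remains to evaluate $g_R$. By the moment bounds, some $x_0$ satisfies $|x_0|^2+|\nabla g(x_0)|^2+2f(x_0)\le6M$. The tangent plane at $x_0$, together with $f\ge0$, gives
$$-3M-\tfrac R2|y|\le g(y)\le\tfrac12|y|^2.$$
So the infimum defining $g_R(x)$ may be restricted to a known ball of radius $\mathrm{poly}(R,|x|)$, on which the objective is bounded by $\mathrm{poly}(R,|x|)$. The ellipsoid method [GLS88] computes it deterministically within $\varepsilon/10$, in time polynomial in $d$ and $\ln((R+|x|)/\varepsilon)$.

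Now apply Theorem B.1 with $\delta=\varepsilon/10$ and error $\varepsilon/2$. The total error is at most $\varepsilon/6+\varepsilon/5+\varepsilon/2<\varepsilon$.

Each query point is a sum of some of the run's at most $e^{O(H)}$ Gaussian draws, whose variances are $\Lambda^{O(1)}$. Thus $\ln(R+|x|)=O(H)$ at all query points, with doubly exponential tails. Evaluating $g_R$ therefore multiplies the expected cost by a polynomial in $H$. ∎
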